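\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Hav}{H_{\mathrm{av}}^s}
\DeclareMathOperator{\var}{Var}

\title{The Limits of Covariate Balance: \\ A Short Proof from Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the impossibility theorem of \citet{cytrynbaum2026}: with $n$ units and $d$ covariates, every experimental design has worst-case excess variance at least $c_0n^{-2s/d}$ over a Sobolev ball of order $s$, where $c_0>0$ depends only on $s$.
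Expanding a square removes the design from the problem and leaves two moments of the outcome model.
A product of sines, smoothed by a Gaussian, has the required moments and norm by two uses of $e^t\geq1+t$.
The proof treats all $s>0$ at once and gives an explicit $c_0$.
For uniform covariates and $d\geq5\log n$, the same calculation is asymptotically exact: the minimax excess variance tends to $4(1+\pi^2)^{-s}$.
\end{abstract}

\section{Introduction}\label{section:introduction}

Experimenters balance covariates in order to estimate treatment effects more precisely.
When the number of covariates $d$ is fixed and the sample size $n$ grows, designs such as matched pairs bring the variance of an unadjusted estimator $\widehat\theta$ down to the efficiency bound $V^*$ of \citet{hahn1998}, as shown by \citet{bai2022}.

\citet{cytrynbaum2026} recently showed that guarantees of this kind cannot hold uniformly once $d$ is comparable to $\log n$.
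His main theorem bounds the worst-case \emph{excess variance} $\mc V_n=n\var(\widehat\theta)-V^*$ of every design from below by $c_0n^{-2s/d}$, over outcome models of Sobolev smoothness $s$.
The constant $c_0$ is free of $d$, which is what turns a rate into a restriction on dimension.

In this paper, we derive that theorem from one elementary inequality.
Suppose both potential outcomes equal $m(\psi)$, where $\psi$ is the covariate vector.
Then, under any admissible design,
\begin{equation}\label{equation:introduction}
\mc V_n\geq4\Big(E[m(\psi)^2]-(n-1)\big(E|m(\psi)|\big)^2\Big).
\end{equation}
It is therefore enough to find a smooth $m$ whose first absolute moment is small relative to its second moment.
Such a function need not vanish anywhere, so we can obtain all the smoothness we need by convolving with a Gaussian.

The paper has two contributions:
\begin{enumerate}
\item Section~\ref{section:limits} establishes the impossibility theorem for every $s>0$, $d\geq1$, and $n\geq2$, with an explicit constant.
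The whole proof is in Appendix~\ref{appendix:main}.
Its only tools beyond calculus and Cauchy-Schwarz are Plancherel's identity and the Fourier transform of a Gaussian convolution.

\item Section~\ref{section:exact} shows that the same lower bound is asymptotically exact for uniform covariates when $d\geq5\log n$, and that iid assignment attains it.
This result plays no part in the proof of the impossibility theorem.
\end{enumerate}

\subsection{Related Literature}

The closest work is \citet{cytrynbaum2026}, whose Theorem~4.9 is the result we reprove and whose proof is the only earlier one we know of.
The framework is his.
So is the idea of defeating all designs with a single noiseless, product-form outcome model concentrated at scale $n^{-1/d}$.
We replace both steps of his argument, the imbalance bound and the Sobolev norm estimate.
Remark~\ref{remark:comparison} compares the two proofs.

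Smoothing a Lipschitz function by convolution is an established device in lower bounds for numerical integration \citep{hinrichs2014,hinrichs2016}.
Those papers use compactly supported kernels, since their functions must vanish at the quadrature nodes.
Lower bounds with a factor $1-n\alpha^d$, as in Equation~\eqref{equation:master} below, also arise in that literature \citep{novak2024}.
Equation~\eqref{equation:introduction} is an averaged form of the familiar diagonal dominance bound for a quadratic form.

Finally, \citet{kallus2018} relates estimator variance to imbalances in the outcome model and shows that complete randomization is minimax over permutation-symmetric classes of conditional means.
Section~\ref{section:exact} reaches a similar conclusion asymptotically, despite a smoothness restriction.
Its upper bound uses two classical devices, the test of \citet{schur1911} and the representation of Bessel potentials as Gaussian mixtures \citep[Chapter~V]{stein1970}.

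\section{Setup}\label{section:setup}

We work in the model of \citet{cytrynbaum2026}.
Unit $i\in\{1,\ldots,n\}$ has covariates $\psi_i$ in the cube $Q=[0,1]^d$ and potential outcomes $Y_i(0),Y_i(1)$.

\begin{assumption}\label{assumption:sampling}
The triples $(\psi_i,Y_i(0),Y_i(1))$ are iid with law $P$.
Both potential outcomes are square integrable, and $\psi$ has a density on $Q$ lying between constants $\underline p>0$ and $\overline p<\infty$.
\end{assumption}

Since $Q$ has volume one, $\underline p\leq1\leq\overline p$, so the uniform density is always allowed.
Let $Z_i=1$ if unit $i$ is treated and $Z_i=-1$ otherwise, and let $Y_i$ be its observed outcome.

\begin{defn}[Admissible Designs]\label{definition:admissible}
The set $\mc D_n$ consists of the conditional laws $\sigma$ of $Z\in\{-1,1\}^n$ given $\psi_{1:n}=(\psi_1,\ldots,\psi_n)$ under which $Z$ is conditionally independent of the potential outcomes and $E[Z|\psi_{1:n}]=0$.
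\end{defn}

The Horvitz-Thompson estimator of $\theta=E[Y(1)-Y(0)]$ is $\widehat\theta=(2/n)\sum_{i}Z_iY_i$.
Put $\mu_a(\psi)=E[Y(a)|\psi]$ and $v_a^2(\psi)=\var(Y(a)|\psi)$.
The efficiency bound and the excess variance are
\begin{align}
V^*(P)&=\var\big(\mu_1(\psi)-\mu_0(\psi)\big)+2E[v_1^2(\psi)]+2E[v_0^2(\psi)],\label{equation:hahn}\\
\mc V_n(\sigma,P)&=n\var_{P,\sigma}(\widehat\theta)-V^*(P).
\end{align}

\emph{Smoothness.}
The outcome model is $m=(\mu_1+\mu_0)/2$.
With the Fourier convention $\widehat f(\omega)=(2\pi)^{-d/2}\int e^{-i\omega'x}f(x)dx$ and Euclidean norm $|\omega|$, the dimension-normalized Sobolev norm of $f\in L^2(\mr^d)$ is given by
\begin{equation}\label{equation:norm}
\norm{f}_{\Hav}^2=\int_{\mr^d}\Big(1+\frac{|\omega|^2}{d}\Big)^s|\widehat f(\omega)|^2d\omega.
\end{equation}
The class $\mc P_d^s$ contains the laws satisfying Assumption~\ref{assumption:sampling} whose outcome model is given on $Q$ by a function $m:\mr^d\to\mr$ with $\norm{m}_{\Hav}\leq1$.

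\section{The Limits of Balancing Smooth Functions}\label{section:limits}

We first reduce the problem to a comparison of two moments, then exhibit a smooth function for which the comparison is favorable.

\subsection{A Lower Bound from Two Moments}

For real $m\in L^2(\mr^d)$, let $P_m$ be the law with $\psi$ uniform on $Q$ and $Y(0)=Y(1)=m(\psi)$.

\begin{lem}[Two-Moment Bound]\label{lemma:moments}
For every $\sigma\in\mc D_n$,
\begin{equation}\label{equation:moments}
\mc V_n(\sigma,P_m)\geq4\bigg(\int_Qm^2-(n-1)\Big(\int_Q|m|\Big)^2\bigg).
\end{equation}
\end{lem}

A design can change the signs of the cross terms in $(\sum_iZ_im(\psi_i))^2$, but it has no effect on the diagonal terms.
The bound simply grants it the best sign in every cross term.

\subsection{Smoothing a Product of Sines}

The next lemma supplies a function concentrated at any chosen scale $h$.

\begin{lem}[Concentrated Smooth Function]\label{lemma:function}
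Let $s>0$, $d\geq1$, and $0<h\leq1$, and put $\lambda=1+\pi^2/h^2$.
There is a function $f:\mr^d\to\mr$ with
\begin{equation}\label{equation:function}
\Big(\int_{\mr^d}|f|\Big)^2\leq e^s\Big(\frac{8h}{\pi^2}\Big)^d,
\qquad
\norm{f}_{\Hav}^2\leq\lambda^s,
\qquad
\int_Qf^2\geq1.
\end{equation}
\end{lem}

Up to a constant factor, $f$ is the product of sines $\prod_j\sin(\pi x_j/h)$ on $[0,h]^d$ convolved with a Gaussian density.
Convolution preserves the integral and damps the high frequencies.

\subsection{Impossibility Result}

Applying Lemma~\ref{lemma:moments} to $m=\lambda^{-s/2}f$, with $h^d$ of order $1/n$, gives Theorem~4.9 of \citet{cytrynbaum2026}.

\begin{thm}[Design-Agnostic Lower Bound]\label{theorem:main}
Let $s>0$ and $c_0=2(1+4\pi^2e^{2s})^{-s}$.
For all $d\geq1$ and $n\geq2$,
\begin{equation}\label{equation:main}
\inf_{\sigma\in\mc D_n}\sup_{P\in\mc P_d^s}\mc V_n(\sigma,P)
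\geq\sup_{P\in\mc P_d^s}\inf_{\sigma\in\mc D_n}\mc V_n(\sigma,P)
\geq c_0n^{-2s/d}.
\end{equation}
\end{thm}

If $d\geq\kappa\log n$ for some $\kappa>0$, the right hand side is at least $c_0e^{-2s/\kappa}$.
Worst-case excess variance can therefore vanish along a sequence $d_n$ only if $d_n=o(\log n)$.
The middle term shows that knowing $P$ would not help the designer, a strengthening that the original proof also provides.

\begin{remark}[Comparison to the Original Proof]\label{remark:comparison}
The original argument divides $Q$ into $\lceil n^{1/d}\rceil^d$ cells and places an infinitely differentiable product bump in one of them.
It factors the Fourier transform of the bump, bounds its Sobolev norm by a moment of an average of iid variables, and estimates that moment separately for $s\leq1$ and $s\geq1$.
It then invokes a general variance decomposition, restricts to the event that exactly one unit falls in the cell, and estimates the contribution of that event.

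Lemma~\ref{lemma:moments} replaces the partition, the decomposition, and the event by the expansion of a square.
It also lifts the requirement of compact support, which allows Lemma~\ref{lemma:function} to replace the moment calculation by a pointwise inequality.
However large $s$ is, we differentiate only once.
\end{remark}

\begin{remark}[Compact Support]\label{remark:compact}
The class $\mc P_d^s$ does not require $m$ to vanish outside $Q$ or to have mean zero, although the original bump has both properties.
If they are wanted, Lemma~\ref{lemma:moments} handles that bump as well.
Take $\eta\in C_c^\infty(0,1)$ with $\int\eta=0$ and $\int\eta^2=1$.
Put $h=(2n)^{-1/d}$, $k=\lceil s\rceil$, and $f(x)=\prod_jh^{-1/2}\eta(x_j/h)$.
Then $\int_Qf^2=1$ and $(\int_Q|f|)^2\leq h^d$, so $\mc V_n(\sigma,P_f)\geq2$.
By convexity,
\[
\Big(1+\frac{|\omega|^2}{d}\Big)^s
\leq h^{-2s}\Big(1+\frac{h^2|\omega|^2}{d}\Big)^k
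\leq\frac{h^{-2s}}{d}\sum_{j=1}^d(1+h^2\omega_j^2)^k.
\]
Integrating against $|\widehat f(\omega)|^2=\prod_jh|\widehat\eta(h\omega_j)|^2$ gives $\norm{f}_{\Hav}^2\leq Ch^{-2s}$, where $C=\int(1+u^2)^k|\widehat\eta(u)|^2du<\infty$.
Normalizing $f$ yields Equation~\eqref{equation:main} with $2^{1-2s}/C$ in place of $c_0$.
\end{remark}

\section{Exact Minimax Risk Beyond Low Dimensions}\label{section:exact}

Because $8/\pi^2<1$, the function in Lemma~\ref{lemma:function} is highly concentrated in large dimensions even at $h=1$.
The resulting lower bound is asymptotically unimprovable.
Let $\mc U_d^s\subseteq\mc P_d^s$ contain the laws with uniform covariates, and let $\sigma_{\mathrm{iid}}$ assign treatment by independent fair coin flips.

\begin{prop}[Exact Limit]\label{proposition:exact}
Fix $s>0$ and suppose $d_n\geq5\log n$.
Then
\begin{equation}\label{equation:exact}
\lim_{n\to\infty}\inf_{\sigma\in\mc D_n}\sup_{P\in\mc U_{d_n}^s}\mc V_n(\sigma,P)
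=\lim_{n\to\infty}\sup_{P\in\mc U_{d_n}^s}\mc V_n(\sigma_{\mathrm{iid}},P)
=\frac{4}{(1+\pi^2)^s}.
\end{equation}
\end{prop}

In this regime, balancing brings no asymptotic worst-case improvement over ignoring the covariates.
The lower bound is close to its limit at realistic sizes.
For example, with $s=1$, $n=3000$, and $d=60$, Equation~\eqref{equation:master} at $h=1$ exceeds $0.35$, while the limit is about $0.37$.

\section{Discussion}\label{section:discussion}

The dimensionality barrier has a simple source.
A Sobolev ball in high dimension contains functions whose second moment is of constant order and whose first absolute moment is exponentially small in $d$.
Unless $n$ is exponentially large, the cross terms that a design controls are then too small to offset the diagonal terms that it does not.
These are worst-case statements over full-dimensional classes, and they leave room for the gains over additive and bivariate classes obtained by \citet{cytrynbaum2026}.

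One question remains open here.
The proof of Proposition~\ref{proposition:exact} allows $5$ to be replaced by any constant above $1/\log(\pi^2/8)\approx4.76$.
We have not determined the smallest possible constant or the exact minimax risk below it.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2022)]{bai2022}
Bai, Y., Romano, J.~P., and Shaikh, A.~M. (2022).
Inference in experiments with matched pairs.
\emph{Journal of the American Statistical Association}, 117(540):1726--1737.

\bibitem[Cytrynbaum(2026)]{cytrynbaum2026}
Cytrynbaum, M. (2026).
The limits of experimental design: Covariate balance beyond low dimension.
arXiv:2608.18057.

\bibitem[Hahn(1998)]{hahn1998}
Hahn, J. (1998).
On the role of the propensity score in efficient semiparametric estimation of average treatment effects.
\emph{Econometrica}, 66(2):315--331.

\bibitem[Hinrichs et~al.(2014)]{hinrichs2014}
Hinrichs, A., Novak, E., Ullrich, M., and Wo\'zniakowski, H. (2014).
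The curse of dimensionality for numerical integration of smooth functions.
\emph{Mathematics of Computation}, 83:2853--2863.

\bibitem[Hinrichs et~al.(2016)]{hinrichs2016}
Hinrichs, A., Novak, E., Ullrich, M., and Wo\'zniakowski, H. (2016).
Product rules are optimal for numerical integration in classical smoothness spaces.
arXiv:1604.00261.

\bibitem[Kallus(2018)]{kallus2018}
Kallus, N. (2018).
Optimal a priori balance in the design of controlled experiments.
\emph{Journal of the Royal Statistical Society, Series B}, 80(1):85--112.

\bibitem[Novak and Pillichshammer(2024)]{novak2024}
Novak, E. and Pillichshammer, F. (2024).
Intractability results for integration in tensor product spaces.
arXiv:2404.17163.

\bibitem[Schur(1911)]{schur1911}
Schur, I. (1911).
Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 140:1--28.

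\bibitem[Stein(1970)]{stein1970}
Stein, E.~M. (1970).
\emph{Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press.

\end{thebibliography}

\appendix
\section{Proofs}\label{appendix:proofs}

\paragraph{Notation.}
Integrals without a stated domain are over the whole space, $\norm{\cdot}_p$ is the norm of $L^p(\mr^d)$, and $\gamma_v$ is the $N(0,vI_d)$ density.
Convolution with $\gamma_v$ multiplies the Fourier transform by $e^{-v|\omega|^2/2}$.

\subsection{Proofs for Section~\ref{section:limits}}\label{appendix:main}

\begin{proof}[Proof of Lemma~\ref{lemma:moments}]
Write $m_i=m(\psi_i)$.
Under $P_m$, Equation~\eqref{equation:hahn} gives $V^*=0$, and $\widehat\theta=(2/n)\sum_iZ_im_i$ has mean zero because $E[Z|\psi_{1:n}]=0$.
Since each $Z_i=\pm1$,
\[
\mc V_n(\sigma,P_m)=\frac4nE\Big[\Big(\sum_iZ_im_i\Big)^2\Big]
\geq\frac4nE\Big[\sum_im_i^2-\sum_{i\neq j}|m_i||m_j|\Big].
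\]
The $\psi_i$ are independent and uniform on $Q$, so this is Equation~\eqref{equation:moments}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:function}]
Let $g(x)=\prod_{j=1}^d\sqrt{2/h}\,\sin(\pi x_j/h)$ on $[0,h]^d$ and $g=0$ elsewhere.
This function is nonnegative and Lipschitz, with
\[
\norm{g}_1^2=(8h/\pi^2)^d,\qquad\norm{g}_2^2=1,\qquad\norm{\partial_jg}_2^2=\pi^2/h^2.
\]
Put $w(\omega)=(1+|\omega|^2/d)/\lambda$.
By Plancherel's identity, $\int|\widehat g|^2=\int w|\widehat g|^2=1$.
Define
\[
f=e^{s(1-1/\lambda)/2}\,\gamma_{s/(\lambda d)}*g,
\qquad\text{so that}\qquad
\widehat f=e^{s(1-w)/2}\,\widehat g.
\]
The first claim holds because $\norm{f}_1\leq e^{s/2}\norm{g}_1$.
For the second, $w\leq e^{w-1}$ gives
\[
\norm{f}_{\Hav}^2=\lambda^s\int\big(we^{1-w}\big)^s|\widehat g|^2\leq\lambda^s.
\]
For the third, $g$ is supported in $Q$, so Cauchy-Schwarz, Plancherel's identity, and $e^t\geq1+t$ give
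\[
\Big(\int_Qf^2\Big)^{1/2}\geq\int fg=\int e^{s(1-w)/2}|\widehat g|^2
\geq\int\Big(1+\frac s2(1-w)\Big)|\widehat g|^2=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Take $f$ from Lemma~\ref{lemma:function} and let $m=\lambda^{-s/2}f$, so that $P_m\in\mc P_d^s$.
By Lemma~\ref{lemma:moments}, every $\sigma\in\mc D_n$ satisfies
\begin{equation}\label{equation:master}
\mc V_n(\sigma,P_m)\geq4\Big(1+\frac{\pi^2}{h^2}\Big)^{-s}\bigg(1-ne^s\Big(\frac{8h}{\pi^2}\Big)^d\bigg).
\end{equation}
Choose $h=(2e^sn)^{-1/d}$.
The last factor is then at least $1/2$, and $1+\pi^2/h^2\leq(1+4\pi^2e^{2s})n^{2/d}$.
Hence $\mc V_n(\sigma,P_m)\geq c_0n^{-2s/d}$.
Since $P_m$ does not depend on $\sigma$, and $\inf\sup\geq\sup\inf$ always holds, Equation~\eqref{equation:main} follows.
\end{proof}

\subsection{Proof for Section~\ref{section:exact}}\label{appendix:exact}

\begin{proof}[Proof of Proposition~\ref{proposition:exact}]
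Write $d=d_n$.
Since $5\log(\pi^2/8)>1$, we have $n(8/\pi^2)^d\to0$.
Equation~\eqref{equation:master} holds for every $h\in(0,1]$, with $P_m\in\mc U_d^s$.
At $h=1$, it bounds the minimax risk from below by $4(1+\pi^2)^{-s}-o(1)$.
It remains to prove a matching upper bound for $\sigma_{\mathrm{iid}}$.

\medskip
\emph{Step 1: Excess variance of iid assignment.}
Under $\sigma_{\mathrm{iid}}$, the variables $2Z_iY_i$ are iid with variance $2E[Y(1)^2]+2E[Y(0)^2]-\theta^2$.
Subtracting Equation~\eqref{equation:hahn} gives, for $P\in\mc U_d^s$,
\[
\mc V_n(\sigma_{\mathrm{iid}},P)=E\big[2\mu_1^2+2\mu_0^2-(\mu_1-\mu_0)^2\big]=4\int_Qm^2.
\]

\emph{Step 2: Gaussian smoothing on the cube.}
Fix $0<\alpha<\pi$ and let $\phi(y)=\cos(\alpha(y-1/2))$.
Then $\phi\geq b$ on $[0,1]$ and $\phi\geq0$ on $[-\delta,1+\delta]$, where $b=\cos(\alpha/2)>0$ and $\delta=(\pi/\alpha-1)/2>0$.
Also $\phi\geq-1$ everywhere.
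For $t>0$, $\xi\sim N(0,2t)$, and $y\in[0,1]$, it follows that
\[
E\big[\phi(y+\xi)\mathbf 1\{y+\xi\in[0,1]\}\big]
\leq E[\phi(y+\xi)]+\Pr(|\xi|>\delta)
\leq\rho(t)\phi(y),
\]
where $\rho(t)=e^{-\alpha^2t}+12t^2/(b\delta^4)$.
The last step uses $E[\phi(y+\xi)]=e^{-\alpha^2t}\phi(y)$ and Markov's inequality with $E[\xi^4]=12t^2$.
Multiplying over coordinates, $\Phi(x)=\prod_j\phi(x_j)$ satisfies $\int_Q\gamma_{2t}(x-y)\Phi(y)dy\leq\rho(t)^d\Phi(x)$ for $x\in Q$.

Now let $u\in L^2(\mr^d)$ be real and supported in $Q$.
For $x,y\in Q$, we have $2u(x)u(y)\leq u(x)^2\Phi(y)/\Phi(x)+u(y)^2\Phi(x)/\Phi(y)$.
By symmetry of $\gamma_{2t}$,
\begin{equation}\label{equation:schur}
\int e^{-t|\omega|^2}|\widehat u|^2
=\int_Q\int_Q\gamma_{2t}(x-y)u(x)u(y)\,dx\,dy
\leq\rho(t)^d\norm{u}_2^2.
\end{equation}
The left hand side is also at most $\norm{u}_2^2$.

\medskip
\emph{Step 3: Passing to the Sobolev norm.}
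Combine these two bounds with the identity $(1+|\omega|^2/d)^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t}e^{-t|\omega|^2/d}dt$.
Tonelli's theorem gives $\int(1+|\omega|^2/d)^{-s}|\widehat u|^2\leq R_d\norm{u}_2^2$, where
\[
R_d=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}\min\{1,\rho(t/d)^d\}\,dt.
\]
For each $t$, $\rho(t/d)^d\to e^{-\alpha^2t}$ as $d\to\infty$, so $R_d\to(1+\alpha^2)^{-s}$ by dominated convergence.
Given $\norm{m}_{\Hav}\leq1$, take $u=m\mathbf 1_Q$.
Plancherel's identity and Cauchy-Schwarz give
\[
\norm{u}_2^2=\int mu
\leq\norm{m}_{\Hav}\bigg(\int\Big(1+\frac{|\omega|^2}{d}\Big)^{-s}|\widehat u|^2\bigg)^{1/2}
\leq R_d^{1/2}\norm{u}_2.
\]
Thus $\int_Qm^2\leq R_d$.
By Step 1, $\limsup_n\sup_{P\in\mc U_d^s}\mc V_n(\sigma_{\mathrm{iid}},P)\leq4(1+\alpha^2)^{-s}$.
Letting $\alpha\uparrow\pi$ completes the proof.
\end{proof}

\end{document}
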